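# Independent Covering Families Need Ω(rm) Sets, and (r + o(1))m Suffice for Fixed r

Claude

*Autonomous unpublished manuscript*

## Abstract

An independent covering family of an $r$-uniform hypergraph is a collection of independent sets that covers every $r$-set other than the edges. Angluin and Chen based their algorithm for learning a hidden hypergraph on such families, and showed that $O(r4^r m\log n)$ sets suffice for $m$ edges and $n$ vertices. We determine how far this bound can be improved when $m$ is large in terms of $r$. For all $r\ge2$ and $m\ge1$, we construct hypergraphs that need $\Omega(rm)$ sets. For every fixed $r$, we show that $(r+o(1))m$ sets always suffice as $m\to\infty$, whatever the number of vertices. In this limit our bounds differ by a factor of at most 13, and at most 5 for large $r$. The best coefficient of $m$ is at least $1/t_r-1$, where $t_r$ is the minimum limiting density of a Turán $(r+1,r)$-system. For all $r\ge 2$ and $m\ge1$, we also show that randomized verification of an $r$-uniform hypergraph takes $\Theta(rm)$ edge-detecting queries in the worst case.

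**Keywords:** query learning, hypergraph, independent covering family, clique cover, Turán system

## 1. Introduction

Let $H=(V,E)$ be a hypergraph with $n$ vertices and $m$ edges. It is *$r$-uniform* if each edge has $r$ vertices, and in that case its *non-edges* are the remaining $r$-subsets of $V$. A vertex set is *independent* if it contains no edge. An *edge-detecting query* asks whether a chosen set is independent. It models an experiment in which several chemicals are mixed and one observes only whether some group of them reacts. Angluin and Chen (2006) showed that a uniform hypergraph can be learned with a number of such queries linear in $m$. Their work is organized around the following object.

**Definition 1** *An* independent covering family *of an $r$-uniform hypergraph $H$ is a collection of independent sets such that each non-edge is a subset of one of them. We write $\kappa(H)$ for the smallest size of such a family, and $f(r,m)$ for the maximum of $\kappa(H)$ over $r$-uniform hypergraphs with $m$ edges and any number of vertices.*

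Such a family is exactly what is needed to certify by queries that no further edge exists. Theorem 3 of Angluin and Chen states that $\kappa(H)=O(r4^r m\log n)$. They give no lower bound to go with it, and their lower bound for almost uniform hypergraphs reduces to $\Omega(m)$ in the uniform case. This leaves two questions. Is the logarithm needed? And where, between a constant and an exponential, is the true dependence on $r$?

For graphs the answer is classical, because $\kappa(H)$ is the edge clique cover number of the complement of $H$. Lovász (1968) proved that $f(2,m)\le m+t$, where $t$ is the largest integer with $t^2-t\le m$, and two disjoint $t$-cliques attain this bound when $m=t^2-t$. Alon (1986) for graphs, and Rödl and Sales (2022) for hypergraphs, studied the same parameter under degree restrictions. Later work on learning includes Abasi et al. (2014), who treat general hypergraphs of bounded dimension, and Balkanski et al. (2022), who use a different kind of family for hypergraphs of low degree. Recently, Ezra et al. (2026, Lemma 3.15) gave a deterministic construction, for given vertex weights, of polynomially many independent sets covering the candidate edges that are lighter than all known edges. Polynomial dependence on $r$ is therefore known for a closely related covering problem. Our concern is the exact order, which to our knowledge has not been determined.

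In this paper, we show that for every fixed $r\ge2$, as $m\to\infty$,

$$\Big(\max\Big\{1,\frac1{t_r}-1\Big\}-o(1)\Big)\,m\;\le\; f(r,m)\;\le\;(r+o(1))\,m .$$

Here $t_r$ is the minimum limiting density of an $r$-uniform hypergraph with no independent $(r+1)$-set. By a theorem of Pikhurko (2025), the coefficient on the left is at least $r/13$, and at least $r/5$ for large $r$. Thus, when $m$ is large in terms of $r$, the factor $4^r\log n$ can be removed from the bound of Angluin and Chen, and the factor $rm$ that remains is optimal up to an absolute constant.

We also obtain bounds for all $r\ge2$ and $m\ge1$:

$$\frac{rm}{112}\;\le\; f(r,m)\;\le\; O\big(rm\cdot\min\{\log (rm),\,r^2\log r\}\big).$$

We do not know whether $f(r,m)=O(rm)$ throughout this range. For fractional covers there is no such gap: weight $rm$ always suffices and weight $rm/112$ can be necessary. It follows that the worst-case randomized query complexity of verifying an $r$-uniform hypergraph is $\Theta(rm)$. It also follows that, for suitable $m$, learning uniform hypergraphs takes $\Omega(r/\log r)$ times as many queries as the information-theoretic bound.

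The lower bounds start from Pikhurko's Turán systems. These provide only some values of $m$, and two further constructions supply the others. The upper bound rests on two observations. First, if an independent set is grown at random from each edge with one vertex removed, then every non-edge is covered at least once in expectation. Second, edges with more than $r$ vertices add almost nothing to the cost of a fractional cover. We add such edges deliberately, to spread the cover out until a theorem of Kahn (1996) rounds it with no asymptotic loss.

Section 2 fixes notation, and Section 3 proves the lower bounds. Section 4 constructs the fractional covers, and Section 5 turns them into independent covering families. Section 6 gives the consequences for query complexity.

## 2. Preliminaries

Throughout, $r\ge2$ and $m\ge1$. For a non-edge $z$, let $\operatorname{dist}(z)=\min_{e\in E}|e\setminus z|$. This is at least 1.

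**Definition 2** *A* fractional cover *of a family $Z$ of vertex sets assigns weights $x_S\ge0$ to vertex sets so that $\sum_{S\supseteq z}x_S\ge1$ for all $z\in Z$. Its* size *is $\sum_Sx_S$. A* packing *of a uniform hypergraph assigns nonnegative weights to the non-edges so that the non-edges inside any independent set have total weight at most 1.*

We use the following double count several times. If $Z$ has a fractional cover of size $s$, and every set of positive weight contains at most $\alpha$ members of $Z$, then

$$|Z|\le\alpha s. \tag{1}$$

Let $\kappa^*(H)$ be the smallest size of a fractional cover of the non-edges by independent sets. Then $\kappa^*(H)\le\kappa(H)$. By linear programming duality, $\kappa^*(H)$ is also the largest total weight of a packing. Define $f^*(r,m)$ from $\kappa^*$ as $f(r,m)$ was defined from $\kappa$.

**Lemma 3** *(a) The function $f^*(r,m)$ is nondecreasing in $r$ and in $m$. (b) In proving an upper bound on $f(r,m)$, one may assume that $n\le r(m+1)$.*

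**Proof** (a) A packing remains a packing if we add an edge on $r$ new vertices. To increase $r$, we use the padding of Angluin and Chen (2006, Theorem 23): add one new vertex to every edge and to every weighted non-edge. An independent set without the new vertex contains no weight. An independent set with it restricts to an independent set of the original hypergraph.

(b) At most $rm$ vertices lie in edges. If more than $r$ vertices are isolated, keep only $r$ of them. Take an independent covering family of the smaller hypergraph and add all isolated vertices to each member. The members remain independent. They cover every original non-edge, since its isolated vertices can be replaced by ones that were kept. ■

## 3. Lower Bounds For Uniform Hypergraphs

**Definition 4** *An $r$-uniform hypergraph on $n>r$ vertices is a* Turán system *if every $(r+1)$-set contains an edge. Let $T(n,r)$ be the minimum number of edges in such a system, and let $t_r=\lim_{n\to\infty}T(n,r)/\binom nr$.*

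The limit exists because the ratio is nondecreasing in $n$ (Katona et al., 1964). Each edge lies in $n-r$ sets of size $r+1$, so

$$T(n,r)\ge\frac1{r+1}\binom nr. \tag{2}$$

The following result of Pikhurko (2025), which disproved a conjecture of de Caen, shows that (2) has the right order.

**Theorem 5 (Pikhurko)** *For all $n>r\ge1$, we have $T(n,r)\le\frac{6.239}{r+1}\binom nr$. For all sufficiently large $r$, we have $t_r\le\frac{4.911}{r+1}$.*

This section proves the following theorem.

**Theorem 6** *(a) For fixed $r\ge2$ and $m\to\infty$,*
$$f^*(r,m)\ge\big(\max\{1,\,1/t_r-1\}-o(1)\big)m.$$
*(b) For all $r\ge2$ and $m\ge1$, we have $f^*(r,m)\ge rm/112$.*

Both bounds apply to $f$, since $f\ge f^*$. By Theorem 5, the coefficient in (a) is at least $\max\{1,(r+1)/6.239-1\}\ge r/13$, and it is at least $r/5$ for large $r$.

### 3.1 Hypergraphs With Many Edges

In a Turán system, the only independent set containing a non-edge is that non-edge itself. Hence a Turán system with $m$ edges has

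$$\kappa(H)=\kappa^*(H)=\binom nr-m. \tag{3}$$

**Example 1** *Let $r$ be even. Divide $r+2$ vertices into $m=r/2+1$ pairs, and let the edges be the complements of these pairs. This is a Turán system, so $\kappa(H)=\kappa^*(H)=\binom{r+2}{2}-m=rm$.*

**Proof of Theorem 6(a)** Take the largest $n$ with $T(n,r)\le m$. As $m\to\infty$, both $T(n,r)$ and $T(n+1,r)$ are $(1+o(1))t_r\binom nr$, and therefore so is $m$. Equation (3) and Lemma 3(a) give $f^*(r,m)\ge(1/t_r-1-o(1))m$.

For the other term, let $m\ge2$ and let $t$ be the largest integer with $t(t-1)\le m$. Two disjoint $t$-cliques form a 2-uniform Turán system with $t(t-1)$ edges and $t^2$ non-edges. By Lemma 3(a),

$$f^*(r,m)\ge t^2. \tag{4}$$

Since $t(t+1)>m$, we have $t^2=(1+o(1))m$, and also $t^2>m/2$ for every $m\ge2$. ■

This argument counts non-edges that are maximal independent sets, each of which must belong to every independent covering family. The next proposition shows that no hypergraph has more of them per edge than a minimum Turán system on the same vertices.

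**Proposition 7** *Let $H$ be $r$-uniform with $n>r$ vertices and $m$ edges, and let $\theta=T(n,r)/\binom nr$. Then $H$ has at most $(1/\theta-1)m$ maximal independent sets of size $r$. Equality holds for minimum Turán systems.*

**Proof** Let $Z$ be the family of these sets. Let $G$ be the edge set of a minimum Turán system on $V$ whose vertices have been permuted uniformly at random. Every $(r+1)$-set contains a member of $G$. If that member belongs to $Z$, then by maximality the $(r+1)$-set contains an edge of $H$. Thus $E\cup(G\setminus Z)$ is always a Turán system. Taking its expected size gives

$$m+\theta\Big(\binom nr-m-|Z|\Big)\ge\theta\binom nr,$$

which is the stated inequality. The equality case follows from (3). ■

### 3.2 Every Number Of Edges

When $n-r$ is small, consecutive values of $T(n,r)$ are far apart. We fill the gaps with two constructions. The first handles $m\le r$.

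**Lemma 8** *If $1\le m\le r$, then $f^*(r,m)\ge rm/4$.*

**Proof** For $m=1$, take an edge $e$ and an isolated vertex $w$. An independent set contains at most one of the $r$ non-edges $(e\setminus\{a\})\cup\{w\}$ with $a\in e$. Hence $f^*(r,1)\ge r$.

For $m\ge2$, put $s=\lfloor r/(m-1)\rfloor$ and $r'=(m-1)s$, so that $r/2< r'\le r$. Let $U$ be the union of disjoint blocks $B_1,\dots,B_m$ of size $s$. The edges are the $r'$-sets $U\setminus B_i$, and there is one isolated vertex $w$. For each of the $r'm$ pairs $(i,v)$ with $v\in U\setminus B_i$, put weight $1/2$ on the non-edge

$$z_{i,v}=\big(U\setminus(B_i\cup\{v\})\big)\cup\{w\}.$$

Weights are added when two pairs give the same set.

An independent set omits two vertices $u,u'\in U$ from different blocks. If it contains $z_{i,v}$, then $\{u,u'\}\subseteq B_i\cup\{v\}$. So one of $u,u'$ equals $v$ and the other determines $i$, which leaves at most two pairs $(i,v)$. The weights therefore form a packing of total weight $r'm/2\ge rm/4$. Lemma 3(a) raises the edge size from $r'$ to $r$. ■

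A disjoint union of copies of a hypergraph does not multiply $\kappa^*$, because one independent set can serve all the copies. The second construction prevents this by giving the copies incompatible labels.

**Lemma 9** *Let $G$ be $h$-uniform with at most $b$ edges, where $1\le h\le r/2$. For every integer $K\ge1$, there is an $r$-uniform hypergraph $H$ with at most $Kb+\binom K2$ edges and $\kappa^*(H)\ge K\kappa^*(G)$.*

**Proof** Add disjoint sets $L_1,\dots,L_K$ of $r-h$ new vertices each. The edges of $H$ are the sets $L_i\cup e$ for all $i$ and all edges $e$ of $G$, together with one $r$-subset of $L_i\cup L_j$ for each $i<j$. Such a subset exists because $2(r-h)\ge r$.

Let $\mu$ be an optimal packing of $G$, and give each non-edge $L_i\cup z$ the weight $\mu(z)$. An independent set of $H$ contains at most one whole label $L_i$. If it contains one, its intersection with the vertex set of $G$ is independent in $G$. So it contains weight at most 1, and we have a packing of total weight $K\kappa^*(G)$. ■

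**Proof of Theorem 6(b)** Lemma 8 covers $m=1$. If $m\ge2$ and $r\le25$, then (4) gives $f^*(r,m)\ge m/2\ge rm/50$.

Now let $r\ge26$ and $h=\lfloor r/2\rfloor\ge13$. If $m<7(h+2)$, then $m\le5r$, and Lemmas 3(a) and 8 give $f^*(r,m)\ge r\min\{m,r\}/4\ge rm/20$.

It remains to treat $m\ge7(h+2)$. For $n\ge h+2$, let $G_n$ be a minimum $h$-uniform Turán system on $n$ vertices, and put $b_n=\frac7{h+1}\binom nh$. By Theorem 5, $G_n$ has at most $b_n\le\frac12\binom nh$ edges. By (3),

$$\kappa^*(G_n)\ge\frac12\binom nh=\frac{(h+1)b_n}{14}\ge\frac{rb_n}{28}.$$

We also have $2b_{h+2}=7(h+2)$ and

$$\frac{b_{n+1}}{b_n}=\frac{n+1}{n+1-h}\le h+1\le b_n.$$

Take the largest $n\ge h+2$ with $2b_n\le m$, and let $K=\lfloor m/(2b_n)\rfloor$. Then $m/(4b_n)\le K\le b_n$. Lemma 9 gives a hypergraph with at most $2Kb_n\le m$ edges and with $\kappa^*\ge Krb_n/28\ge rm/112$. Lemma 3(a) completes the proof. ■

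## 4. A Fractional Covering Family

We next match Theorem 6(b) for fractional covers.

**Theorem 10** *For all $r\ge2$ and $m\ge1$,*
$$f^*(r,m)\le rm\qquad\text{and}\qquad f(r,m)\le rm\lceil\ln(r^2m)\rceil+2m.$$

Example 1 attains the first bound. Our construction takes the longest admissible prefix of a random ordering, a step familiar from Karp et al. (1988). Like the samples of Angluin and Chen, it starts from a subset of a known edge, but it needs only the subsets that omit a single vertex.

We describe it in the generality needed in Section 5. Let $H$ be any hypergraph with nonempty edges; one edge may contain another. Let $\mathcal D$ be a nonempty family of vertex sets closed under taking subsets. The main example is the family of independent sets. Give each vertex $v$ an independent uniform *time* $\tau_v\in(0,1)$. For $X\subseteq V$ and $0\le t\le1$, write

$$X[t]=X\cup\{v:\tau_v<t\}.$$

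**Algorithm 1** GROW$(e,a)$, for an edge $e$ and a vertex $a\in e$

1. Draw the times $\tau_v$.
2. Among the nested sets $e[t]\setminus\{a\}$, $0\le t\le1$, output the largest one that belongs to $\mathcal D$. If there is none, output $\emptyset$.

Denote the output by $I(e,a)$. To estimate the probability that it contains a set $z$, we compare it with the same process started from $z$. For $a\in e\setminus z$, let $A_z(e,a)$ be the event that $a$ has the largest time in $e\setminus z$ and that $z[\tau_a]\in\mathcal D$. In words, the set growing from $z$ is still in $\mathcal D$ just before $a$ arrives and completes $e$.

**Lemma 11** *Suppose that $|e|\ge|z|$, $a\in e\setminus z$ and $0<p\le1$. Then*
$$p^{|e|-|z|}\Pr[z\subseteq I(e,a)]\;\ge\;|e\setminus z|\cdot\Pr[A_z(e,a)\text{ and }\tau_a\le p].$$

**Proof** Put $j=|e\setminus z|$ and $i=|z\setminus e|$, so that $j-i=|e|-|z|\ge0$. Condition on the times of all vertices outside $z\cup e$. These times determine the largest $u\in[0,1]$ for which

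$$(z\cup e)[u]\setminus\{a\}\in\mathcal D,$$

if there is one. The maximum is attained because $X[t]$ is defined with a strict inequality.

Whenever $a$ has the largest time in $e\setminus z$, we have $z[\tau_a]=(z\cup e)[\tau_a]\setminus\{a\}$. So if no such $u$ exists, the event on the right has conditional probability 0. Otherwise it occurs exactly when all $j$ vertices of $e\setminus z$ have times at most $\min\{u,p\}$ and $a$ is the last of them. This has conditional probability $\min\{u,p\}^j/j$.

If all $i$ vertices of $z\setminus e$ have times less than $u$, then $e[u]\setminus\{a\}=(z\cup e)[u]\setminus\{a\}$. This set belongs to $\mathcal D$ and contains $z$, so $z\subseteq I(e,a)$. The event on the left therefore has conditional probability at least $u^i$. Since $p^{j-i}u^i\ge\min\{u,p\}^j$, the lemma follows by averaging. ■

**Lemma 12** *Let $H$ be $r$-uniform with $m$ edges, let $1\le M\le m$ be an integer, and let $\mathcal D$ consist of the sets containing fewer than $M$ edges. Every non-edge $z$ satisfies*
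$$\sum_{e\in E}\sum_{a\in e}\Pr[z\subseteq I(e,a)]\ge M\operatorname{dist}(z).$$
*In particular, the non-edges have a fractional cover of size $rm/M$ by sets containing fewer than $M$ edges.*

**Proof** Add the other vertices to $z$ in order of their times. We start in $\mathcal D$ and end at $V\notin\mathcal D$. The first set reached outside $\mathcal D$ contains at least $M$ edges. For each of these edges $e$, the event $A_z(e,a)$ occurs with $a$ the last vertex of $e\setminus z$. Hence

$$\sum_{e\in E}\sum_{a\in e\setminus z}\Pr[A_z(e,a)]\ge M,$$

and Lemma 11 with $p=1$ gives the inequality. The required cover is $x_S=\frac1M\sum_{e,a}\Pr[I(e,a)=S]$. ■

**Proof of Theorem 10** The first bound is Lemma 12 with $M=1$, for which $\mathcal D$ is the family of independent sets.

For the second, assume $n-r\le rm$ by Lemma 3(b). Draw $\lambda=\lceil\ln(r^2m)\rceil$ copies of each $I(e,a)$, all independently. By Lemma 12, a non-edge with $\operatorname{dist}(z)=j$ is left uncovered with probability at most $\exp(-\lambda j)\le(r^2m)^{-j}$. The number of such non-edges is at most

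$$m\binom rj\binom{rm}j\le\frac{m\,(r^2m)^j}{(j!)^2}.$$

The expected number left uncovered is thus at most $m\sum_{j\ge1}(j!)^{-2}<2m$. Fix an outcome with at most this many, and add each uncovered non-edge to the family. ■

The parameter $p$ in Lemma 11 lets us discount edges that are larger than the sets to be covered.

**Lemma 13** *Suppose that every edge of $H$ has at least $k\ge1$ vertices, and let $0<p\le1$. The independent $k$-sets have a fractional cover by independent sets of size at most*
$$p^{-k}+\sum_{e\in E}|e|\,p^{|e|-k}.$$

**Proof** Let $\mathcal D$ be the family of independent sets. Give each independent set $S$ the weight

$$x_S=p^{-k}\Pr\big[\emptyset[p]=S\big]+\sum_{e\in E}\sum_{a\in e}p^{|e|-k}\Pr[I(e,a)=S].$$

The total is at most the stated size. Let $z$ be an independent $k$-set. The first term, summed over independent $S\supseteq z$, equals the probability that $z[p]$ is independent. If $z[p]$ is not independent, then some event $A_z(e,a)$ occurs with $\tau_a<p$. So by Lemma 11, the second term contributes at least the probability that $z[p]$ is not independent. The two contributions add up to at least 1. ■

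## 5. Removing The Logarithm

This section proves the upper bound that makes Theorem 6 tight for large $m$.

**Theorem 14** *(a) For every $r\ge2$ and $\varepsilon>0$, there is an $m_0$ such that $f(r,m)\le(r+\varepsilon)m$ for all $m\ge m_0$. (b) For all $r\ge2$ and $m\ge1$, we have $f(r,m)=O(r^3m\log r)$, with an absolute implied constant.*

### 5.1 Overview Of The Construction

Independent sampling from a fractional cover loses a logarithm, as in Theorem 10. We proceed instead in two stages.

The first stage is greedy. It takes an independent set containing as many uncovered non-edges as possible, and continues as long as this number exceeds a large constant $K$. We show that it uses only a small multiple of $m$ sets.

What remains is a set cover problem in which every set has at most $K$ elements. A fractional solution of such a problem can be rounded almost without loss, provided that no two elements are covered together with significant weight. The second stage arranges this by using Lemma 13.

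Throughout the section, $H$ is $r$-uniform with $m$ edges. By Lemma 3(b), we assume that $n\le r(m+1)$.

### 5.2 The Greedy Stage

Suppose that no independent set contains more than $\alpha$ members of a family $Z$ of non-edges. Theorem 10 and (1) give

$$|Z|\le rm\alpha. \tag{5}$$

For large $\alpha$ we can gain a power of $\alpha$.

**Lemma 15** *Let $\gamma=1/r^2$ and $\alpha\ge1$. If no independent set contains more than $\alpha$ members of a family $Z$ of non-edges, then $|Z|\le7r^2m\,\alpha^{1-\gamma}$.*

**Proof** We may assume that $\alpha\le\binom nr\le(3n/r)^r\le(6m)^r$. If $\alpha<6^r$, then $\alpha^\gamma<3$ and (5) suffices. Otherwise put $M=\lfloor\alpha^{1/r}/6\rfloor$. Then

$$1\le M\le m,\qquad M\ge\alpha^{1/r}/12,\qquad(3M)^r\le\alpha.$$

We claim that a set $S$ containing fewer than $M$ edges contains at most $(r+2)M^{1-1/r}\alpha$ members of $Z$. This is immediate if $S$ is independent. Otherwise let $R$ be the union of the edges inside $S$, so that $r\le|R|\le rM$. At most $\binom{rM}r\le(3M)^r\le\alpha$ members of $Z$ lie inside $R$.

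Every other member of $Z$ inside $S$ meets $R$ in at most $r-1$ vertices. Apply Lemma 13 to the hypergraph induced on $R$, with $k=r-1$ and $p=M^{-1/r}$. It gives a fractional cover of all $(r-1)$-subsets of $R$, by independent subsets of $R$, of size at most $(r+1)M^{1-1/r}$. Add $S\setminus R$ to every set of this cover. The sets remain independent, because every edge inside $S$ lies inside $R$. They now fractionally cover the members of $Z$ that lie inside $S$ but not inside $R$. By (1), there are at most $(r+1)M^{1-1/r}\alpha$ such members. This proves the claim.

Applying (1) to the cover of Lemma 12, we obtain

$$|Z|\le\frac{rm}M\,(r+2)M^{1-1/r}\alpha\le r(r+2)\,12^{1/r}\,m\,\alpha^{1-\gamma}\le7r^2m\,\alpha^{1-\gamma}.\qquad■$$

Consider the greedy procedure run until all non-edges are covered. The *gain* of a step is the number of non-edges that it newly covers. Gains never increase. We group the steps by gain, as in the analysis of greedy covering by Lovász (1975).

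**Lemma 16** *For every $K\ge1$, at most $21r^4mK^{-\gamma}$ steps have gain greater than $K$.*

**Proof** Fix $l\ge1$ and consider the steps with gain in $(2^{l-1}K,\,2^lK]$. Just before the first of them, no independent set contains more than $2^lK$ uncovered non-edges. By Lemma 15, at most $7r^2m(2^lK)^{1-\gamma}$ non-edges are then uncovered. So there are at most $14r^2m(2^lK)^{-\gamma}$ such steps. Summing over $l\ge1$ gives

$$\frac{14r^2mK^{-\gamma}}{2^\gamma-1}\le\frac{14r^2mK^{-\gamma}}{\gamma\ln2}\le21r^4mK^{-\gamma}.\qquad■$$

**Proof of Theorem 14(b)** Take $K=r^{4r^2}$. By Lemma 16, at most $21m$ steps have gain greater than $K$. The same grouping argument, with (5) in place of Lemma 15, shows that for each $l\ge0$ at most $2rm$ steps have gain in $(2^{l-1},2^l]$. The total number of steps is therefore at most

$$21m+2rm\big(1+\lceil\log_2K\rceil\big)=O(r^3m\log r).\qquad■$$

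### 5.3 The Rounding Stage

We use Kahn's fractional form of the Frankl–Rödl–Pippenger theorem (Kahn, 1996; see also Kahn and Kayll, 1997, for the formulation in terms of covers).

**Theorem 17 (Kahn)** *For every integer $K\ge1$ and every $\eta>0$, there is a $\delta>0$ with the following property. Let $Z$ be a finite set, and let $\mathcal A$ be a family of subsets of $Z$, each with at most $K$ elements. Suppose that weights $y_A\ge0$, $A\in\mathcal A$, satisfy*

$$\sum_{A\ni z}y_A=1\quad\text{for all }z\in Z, \tag{6}$$

$$\sum_{A\supseteq\{z,z'\}}y_A\le\delta\quad\text{for all distinct }z,z'\in Z. \tag{7}$$

*Then $Z$ is the union of at most $(1+\eta)\sum_Ay_A$ members of $\mathcal A$.*

The cover of Theorem 10 need not satisfy (7). However, two distinct $r$-sets span at least $r+1$ vertices. We can therefore forbid covering them together by adding an edge of size $r+1$, and Lemma 13 shows that this costs little.

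**Lemma 18** *Fix $r$, an integer $K\ge1$, and $\delta,\eta\in(0,1]$, and let $m$ be sufficiently large in terms of these. Let $Z$ be a family of non-edges of $H$ such that no independent set contains more than $K$ of them. Let $\mathcal A$ consist of the subfamilies of $Z$ whose union is independent. Then there are weights on $\mathcal A$ that satisfy (6) and (7) and have total at most $(r+\eta)m$.*

**Proof** Put

$$L=\lceil2/\delta\rceil,\qquad B=L^2K^2(r+1),\qquad p=\frac{\eta}{2(r+1)B},$$

and assume that $m\ge2p^{-r}/\eta$. The *weight of a pair* $\{z,z'\}$ is the sum on the left of (7). Call a pair *heavy* if its weight exceeds $1/L$.

We construct weightings $y^1,\dots,y^L$ of $\mathcal A$ in turn. Each will satisfy (6) and have total at most $(r+\eta)m$. In addition, a pair that is heavy in one of them will have weight 0 in all later ones.

Suppose that $y^1,\dots,y^{i-1}$ have been constructed. Members of $\mathcal A$ have at most $K$ elements. So in each of these weightings the pair weights sum to at most $K^2(r+1)m$, and at most $LK^2(r+1)m$ pairs are heavy. In all, at most $Bm$ pairs have been heavy so far. For each such pair $\{z,z'\}$, add to $H$ one $(r+1)$-subset of $z\cup z'$ as an edge. Call the resulting hypergraph $H'$.

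Every member of $Z$ is independent in $H'$, since the new edges have $r+1$ vertices. Lemma 13 with $k=r$ gives a fractional cover of $Z$ by independent sets of $H'$, of size at most

$$p^{-r}+rm+(r+1)Bmp\le(r+\eta)m.$$

Transfer the weight of each independent set to the subfamily of $Z$ that it contains. This subfamily belongs to $\mathcal A$ and includes no pair that was heavy earlier.

To obtain equality in (6), process the members $z\in Z$ one at a time. If $z$ has total weight $w>1$, move a fraction $1-1/w$ of the weight of each $A\ni z$ to $A\setminus\{z\}$. This does not change the overall total or the weight of any other member, and it increases no pair weight. The result is $y^i$.

Finally, let $y$ be the average of $y^1,\dots,y^L$. It satisfies (6) and has total at most $(r+\eta)m$. A given pair is heavy in at most one $y^i$, where its weight is at most 1 by (6). Its weight in $y$ is therefore at most

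$$\frac1L\Big(1+\frac{L-1}L\Big)\le\frac2L\le\delta.\qquad■$$

**Proof of Theorem 14(a)** Choose $\eta\in(0,1]$ such that $\eta+(1+\eta)(r+\eta)\le r+\varepsilon$. Choose an integer $K$ with $21r^4K^{-\gamma}\le\eta$, and take $\delta\le1$ from Theorem 17. These choices depend only on $r$ and $\varepsilon$.

Run the greedy procedure as long as its gain exceeds $K$. By Lemma 16, this uses at most $\eta m$ sets. Let $Z$ be the family of non-edges left uncovered. No independent set contains more than $K$ of them. For sufficiently large $m$, Lemma 18 and Theorem 17 cover $Z$ by at most $(1+\eta)(r+\eta)m$ subfamilies whose unions are independent. These unions and the greedy sets form an independent covering family of size at most $(r+\varepsilon)m$. ■

**Remark 19** *By Theorem 6(a), replacing the coefficient $r$ in Theorem 14(a) by a number $c$ would prove that $t_r\ge1/(c+1)$. The bound of de Caen (1983) is $t_r\ge1/r$, and we know of no lower bound better than $(1+o(1))/r$ as $r\to\infty$. A coefficient of $(1-\varepsilon)r$ for all large $r$ would improve these bounds on Turán's problem by a constant factor.*

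## 6. Consequences For Query Complexity

Verification by queries was studied for graphs by Reyzin and Srivastava (2007). In our setting, the algorithm is given an $r$-uniform hypergraph $H$ and may make edge-detecting queries to an unknown $r$-uniform hypergraph $G$ on the same vertices. It *verifies* $H$ if, for every $G$, it decides correctly whether $G=H$ with probability at least $2/3$.

**Theorem 20** *Let $r\ge2$ and $m\ge1$. Every $r$-uniform hypergraph $H$ with $m$ edges can be verified with $(2r+1)m$ queries in one round. Every algorithm that verifies $H$, in any number of rounds, needs at least $\kappa^*(H)/3$ queries. Consequently, the worst-case randomized query complexity of verification is $\Theta(rm)$.*

**Proof** Query every edge of $H$ and two copies of each $I(e,a)$, all drawn independently, with $\mathcal D$ the family of independent sets of $H$. Accept if all answers agree with $H$. If $G=H$, the algorithm accepts. If $G$ lacks an edge of $H$, the query on that edge reveals it. If $G$ has an additional edge $z$, then by Lemma 12 some queried independent set contains $z$ with probability at least $1-\exp(-2)>2/3$.

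For the lower bound, let $q_S$ be the probability that a verifier queries $S$ when $G=H$. Adding a non-edge $z$ to $H$ changes the answers only on independent sets that contain $z$. It must change the acceptance probability by at least $1/3$. Hence the sum of $q_S$ over independent $S\supseteq z$ is at least $1/3$. The weights $3q_S$ on independent sets are thus a fractional cover, and the expected number of queries is at least $\kappa^*(H)/3$. Theorem 6(b) gives the last statement. ■

Angluin and Chen point out that the information-theoretic bound cannot be attained when edges of very different sizes are allowed. Our lower bound shows that it can also fail, by a factor growing with $r$, when all edges have the same size.

**Corollary 21** *Let $n>r\ge13$ and $m=T(n,r)$. Let $\mathcal C$ be the class of $r$-uniform hypergraphs on $n$ given vertices with at most $m+1$ edges. Every algorithm that learns $\mathcal C$ with probability at least $2/3$ needs at least $\frac16\binom nr\ge rm/42$ queries, whereas $\log_2|\mathcal C|=O(m\log r)$.*

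**Proof** Let $H$ be a minimum Turán system and put $N=\binom nr$. A learner distinguishes $H$ from each hypergraph obtained by adding one edge, and this is all that the lower bound in Theorem 20 uses. By (3), it needs at least $(N-m)/3$ queries. Theorem 5 gives $m\le7N/(r+1)\le N/2$, so $(N-m)/3\ge N/6\ge rm/42$. By (2), we have $N\le(r+1)m$, and therefore

$$|\mathcal C|=\sum_{i\le m+1}\binom Ni\le\Big(\frac{3N}{m+1}\Big)^{m+1}\le\big(3(r+1)\big)^{m+1}.\qquad■$$
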